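\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\sm}{\mathrm{softmax}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Deep clustering: Polynomial-time guarantees for discriminative models on nonlinear classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\IEEEtitleabstractindextext{%
\begin{abstract}
Discriminative clustering is usually preferred to K-means on the ground that it can separate complicated classes without modeling them. This study proves that it can, in polynomial time. Each class is the image of a Gaussian vector, of any dimension, under an unknown polynomial network of bounded degree. Such classes may be curved, heavy-tailed, intersecting and arbitrarily ill-conditioned. We show that, whenever every two classes are separated by some polynomial of bounded degree, they can be clustered without labels in time polynomial in the data dimension, even with a small constant fraction of adversarial outliers. With no separation assumption, we approximate the global maximum of the mutual information over a family of Lipschitz-constrained deep classifiers. The solution is a soft nearest-prototype rule, and it is nearly as informative about the true labels as the best supervised member of the family. The main tool is a sum-of-squares version of the Carbery--Wright inequality for Gaussian polynomials of every degree, with a certificate whose degree is independent of the dimension.
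\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{C}{lustering} high-dimensional data is difficult in large part because the classes are not round. The images of one object are better described as the outputs of a nonlinear map with many latent inputs than as a cloud around a mean. Generative methods, from K-means to Gaussian mixtures, need a model for each class. Discriminative methods train a classifier instead, typically by maximizing the mutual information (MI) between its input and its output \cite{Bridle,Krause,Hu}. Their appeal is the expectation that classes can be told apart even when they are too complicated to fit.

Jabi et al. \cite{Jabi} examined this expectation and argued that regularized MI clustering reduces to a soft K-means. Zhang and Boykov \cite{ZB} showed that the argument omits the softmax normalization, and related linear MI clustering to margin maximization. Two more basic questions, both raised in \cite{Jabi}, remain. Does a large MI imply agreement with the true labels? And can the objective be optimized with any guarantee? Analyses of self-training and contrastive learning \cite{Wei,HaoChen} describe the global optima of related losses under connectivity assumptions, but do not say how to reach them. Graph-based manifold clustering \cite{ACL} needs samples that fill the manifolds, hence exponentially many in the intrinsic dimension.

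Guarantees that are polynomial in the dimension concern classes told apart by their linear spans, means or covariances. Examples are unions of subspaces \cite{Vidal}, mixtures with distant means \cite{HL,KSS}, now including all log-concave components \cite{Stor}, and Gaussians with arbitrary covariances \cite{BDHKKK,IK}. The last results use sum-of-squares certificates that \emph{linear} functions of the data are rarely close to zero \cite{KKK,RY}. Bakshi et al. \cite{BKRTV} extended these certificates to certain product distributions and to $\ell_p$ balls, in quasi-polynomial time. For nonlinear generators, much less is known. Even for a single polynomial generator, the efficient learning algorithms of \cite{CLLZ} need randomly perturbed coefficients, and low rank beyond degree two.

We consider mixtures of arbitrary polynomial generators, and never learn the generators. Our contributions are the following.
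\begin{itemize}
\item From unlabeled data, we recover in polynomial time the size of \emph{every} low-degree polynomial on \emph{every} class, up to a constant factor (Proposition~\ref{p:main}). Consequently, classes separated by low-degree polynomials can be clustered (Proposition~\ref{p:cluster}). For linear generators, results of this kind are known \cite{BDHKKK,IK}. To our knowledge, they are new for every degree above one.
\item We answer both questions of \cite{Jabi} for these mixtures. Under a Lipschitz constraint on the classifier, the MI is close to the information about the true labels, and it can be approximately maximized in polynomial time (Proposition~\ref{p:MI}).
\item We certify the anti-concentration of Gaussian polynomials of any degree (Proposition~\ref{p:CW}). Certificates of the form used in \cite{KKK,RY} do not exist, already for cubics.
\end{itemize}

\section{Discriminative clustering of nonlinear classes}

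Let the hidden label $Y\in\{1,\dots,K\}$ take each value $k$ with probability $w_k\ge\alpha$. A data point is
\begin{equation}\label{e:model}
X=\Phi_Y(G)\in\Real^d ,
\end{equation}
where $G$ is a standard Gaussian vector independent of $Y$, and each $\Phi_k$ is a polynomial map of degree at most $t$, e.g., a network with polynomial activations. Neither the dimension of $G$ nor the coefficients are restricted. Additive Gaussian noise is included, as extra coordinates of $G$.

Let $\cP_t$ be the space of polynomials of degree at most $t$ on $\Real^d$. We write $\E_k$ for the expectation given $Y=k$, and
\[
N_k(p)=\E_k\,p(X)^2,\qquad p\in\cP_t .
\]
These quadratic forms may be singular. We use the Carbery--Wright inequality \cite{CW}: there is an absolute constant $C_0$ such that every nonzero polynomial $f$ of degree at most $s$ satisfies
\begin{equation}\label{e:CW}
\Pr\big(|f(G)|\le\lambda\,(\E f^2)^{1/2}\big)\le C_0\,s\,\lambda^{1/s}.
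\end{equation}
Running times are in the real-number model. As is customary, we count a semidefinite program of polynomial size as solvable in polynomial time, and do not track numerical precision.

Our main result is the following.

\begin{proposition}\label{p:main}
For all $t$ and $\alpha$, there are constants $C,\eta>0$ and an algorithm with the following property. Draw $n\ge(2d)^C$ points from any mixture \eqref{e:model}, and let an adversary replace at most $\eta n$ of them. In time $n^C$, and with probability at least $0.99$, the algorithm returns quadratic forms $\hat N_1,\dots,\hat N_{K'}$ such that, for some map $\sigma$ from $\{1,\dots,K\}$ onto $\{1,\dots,K'\}$,
\begin{equation}\label{e:main}
C^{-1}N_k(p)\le\hat N_{\sigma(k)}(p)\le C\,N_k(p)\quad\forall k,\ \forall p\in\cP_t .
\end{equation}
\end{proposition}

No separation is assumed, and $\sigma$ can merge only classes whose forms are comparable. The error is multiplicative, so a polynomial that nearly vanishes on one class is detected however large its coefficients are. The proof occupies Sections~\ref{s:sos} and~\ref{s:alg}. We first draw the consequences.

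\subsection{Clustering accuracy}

Call the mixture \emph{$\Delta$-separated} if every two classes, taken in a suitable order $(j,k)$, admit $p\in\cP_t$ with
\[
N_j(p)>0,\qquad N_k(p)\le\Delta^{-2}N_j(p).
\]
This holds if the two class means of some polynomial feature are $\Delta$ standard deviations apart (subtract its mean on class $k$). It also holds if class $k$ nearly satisfies a polynomial equation that class $j$ does not. We allow $\Delta=\infty$.

\begin{proposition}\label{p:cluster}
In the setting of Proposition~\ref{p:main}, suppose that the mixture is $\Delta$-separated. In polynomial time, and with probability at least $0.99$, one obtains a classifier whose error, up to a permutation of the labels, is at most
\[
C'\,\Delta^{-1/(2t^2)},
\]
where $C'$ depends only on $t$ and $\alpha$. The error is zero when $\Delta=\infty$.
\end{proposition}

\begin{proof}
We may assume $\Delta>C$. Then \eqref{e:main} forces $\sigma$ to be a bijection, and we relabel so that it is the identity. For each pair of classes, solve a generalized eigenvalue problem to find the order $(j,k)$ and the polynomial $p$ that minimize $\hat N_k(p)$ subject to $\hat N_j(p)=1$. Write the minimum as $\lambda^4$, so that $\lambda\le(C/\Delta)^{1/2}$. The pair votes for $k$ if $|p(x)|\le\lambda$, and for $j$ otherwise.

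On class $k$, the vote is wrong with probability at most $C\lambda^2$, by Markov's inequality. On class $j$, it is wrong with probability at most $C_0t^2(\lambda\sqrt C)^{1/t^2}$, by \eqref{e:CW} applied to $p\circ\Phi_j$. Both bounds also hold for $\lambda=0$. Output the label that wins all its votes, if there is one, and take a union bound.
\end{proof}

\subsection{Mutual information and prototypes}

Consider classifiers made of an embedding and a head. The embedding is a polynomial network followed by a logarithm:
\[
z(x)=\big(\log(1+|p_a(x)|)\big)_{a=1}^m,\qquad p_a\in\cP_t .
\]
Absolute values of polynomials were used as supervised features in \cite{Livni}. The posteriors are
\[
\pi(x)=\sm\big(\ell_1(z(x)),\dots,\ell_K(z(x))\big),
\]
where each $\ell_k$ is any function that is $\gamma$-Lipschitz for the norm $|\cdot|_\infty$. This includes the logistic heads $\theta_k^Tz+b_k$ with $|\theta_k|_1\le\gamma$, as well as heads of any depth. Let $\mathcal M$ be this family, for given $\gamma>0$ and $m\ge K^2$. With $\hat Y$ drawn from $\pi(X)$, and $\cH$ denoting entropy,
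\begin{align*}
\cI(X;\hat Y)&=\cH(\E\pi)-\E\,\cH(\pi),\\
\cI(Y;\hat Y)&=\cH(\E\pi)-\textstyle\sum_kw_k\cH(\E_k\pi).
\end{align*}
The first is the unsupervised objective. The second is the numerator of the usual NMI score, and it requires the labels.

\begin{proposition}\label{p:MI}
There is $C'=C'(t,\alpha)$ such that, for every mixture \eqref{e:model}:

(i) every classifier in $\mathcal M$ satisfies
\[
|\cI(X;\hat Y)-\cI(Y;\hat Y)|\le C'\gamma\log(2m);
\]

(ii) for $0<\epsilon<1$, given $n\ge(2d/\epsilon)^{C'}$ uncorrupted unlabeled points, one finds in time $(nm)^{C'}$, with probability at least $0.98$, a classifier in $\mathcal M$ for which both $\cI(X;\hat Y)$ and $\cI(Y;\hat Y)$ are within $\epsilon+C'\gamma\log(2m)$ of their suprema over $\mathcal M$.
\end{proposition}

Some bound on $\gamma$ is necessary, since a steep head makes the MI close to $\log K$ by slicing a single Gaussian. The embedding needs no regularization. Part (i) also bounds the accuracy. If $\cI(X;\hat Y)\ge\cH(Y)-\epsilon$, the best guess of $Y$ from $\hat Y$ errs with probability at most $\cH(Y|\hat Y)\le\epsilon+C'\gamma\log(2m)$. When this is below $\alpha$, the guess uses every label, and so is a permutation.

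\begin{proof}
For random logit vectors $\ell,\ell'$, we have
\begin{equation}\label{e:lip}
|\cH(\E\,\sm\,\ell)-\cH(\E\,\sm\,\ell')|\le2K\big(\E|\ell-\ell'|_\infty^2\big)^{1/2}.
\end{equation}
Indeed, along the segment from $\ell$ to $\ell'$, the derivative of $\pi_k$ is at most $2|\ell-\ell'|_\infty\pi_k$ in absolute value. That of $\E\pi_k$ is then at most $2(\E|\ell-\ell'|^2_\infty\,\E\pi_k)^{1/2}$, and $\sqrt y\,|\log y|\le1$ on $(0,1]$.

Take any forms satisfying \eqref{e:main}. Given a classifier, define prototypes $\mu_j$ and a $K\times K'$ matrix $\Theta$ by
\[
\mu_j=\big(\log(1+\hat N_j(p_a)^{1/2})\big)_{a=1}^m,\qquad\Theta_{kj}=\ell_k(\mu_j).
\]
Below, the constants in $O(\cdot)$ depend on $t$ and $\alpha$. The map $y\mapsto\log(1+e^y)$ is $1$-Lipschitz. By \eqref{e:CW}, \eqref{e:main} and Markov's inequality, a coordinate of $z(X)-\mu_{\sigma(Y)}$ therefore exceeds $y$ in absolute value with probability $O(e^{-y/t^2})$. Hence
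\[
\E|z(X)-\mu_{\sigma(Y)}|_\infty^2=O(\log^2(2m)).
\]
Let $\mathcal J(\Theta)$ be the MI between $Y$ and a label drawn from the softmax of column $\sigma(Y)$ of $\Theta$. Apply \eqref{e:lip} unconditionally, given $Y$, and given $(X,Y)$. It shows that both $\cI(X;\hat Y)$ and $\cI(Y;\hat Y)$ equal $\mathcal J(\Theta)+O(\gamma\log(2m))$. Taking $\hat N_k=N_k$ gives (i).

For (ii), obtain the forms from half of the sample. Let $d_{jj'}\in[0,\infty]$ be the maximum of $\frac12|\log(\hat N_j(p)/\hat N_{j'}(p))|$ over those $p$ on which the two forms do not both vanish. Every classifier has $|\mu_j-\mu_{j'}|_\infty\le d_{jj'}$, so its matrix lies in the polyhedron
\begin{equation}\label{e:poly}
|\Theta_{kj}-\Theta_{kj'}|\le\gamma\,d_{jj'}\quad\forall k,j,j'.
\end{equation}
Conversely, let $\Theta$ satisfy \eqref{e:poly}. Use as features one maximizing polynomial for each pair $j,j'$, and pad with zeros. Multiplying them by a large number, we ensure that $\gamma|\mu_j-\mu_{j'}|_\infty\ge|\Theta_{kj}-\Theta_{kj'}|-\gamma$. The head
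\begin{equation}\label{e:proto}
\ell_k(z)=\max_j\big(\Theta_{kj}-\gamma|z-\mu_j|_\infty\big)
\end{equation}
is $\gamma$-Lipschitz and has $|\ell_k(\mu_j)-\Theta_{kj}|\le\gamma$. Thus both suprema equal the supremum of $\mathcal J$ over \eqref{e:poly}, up to $O(\gamma\log(2m))$.

Cut \eqref{e:poly} into polyhedral pieces as follows. In each column, specify the largest entry, and specify its gap to every other entry to precision $\epsilon'$, with gaps capped at $\log(1/\epsilon')$. For $\epsilon'$ a sufficiently high fixed power of $\epsilon/(2K)$, the value of $\mathcal J$ varies by at most $\epsilon/2$ on a piece. There are $(2/\epsilon)^{O(1)}$ pieces. Pick a point in each nonempty one by linear programming, build the classifier \eqref{e:proto}, and keep the one with the largest empirical MI on the second half of the sample. By Hoeffding's inequality, all these estimates are within $\epsilon/4$ with probability at least $0.99$.
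\end{proof}

Equation \eqref{e:proto} is a soft nearest-prototype rule. In this sense, a link to K-means does hold, but only after the right embedding has been found.

\section{A sum-of-squares Carbery--Wright inequality}\label{s:sos}

The algorithm looks for a polynomial that is small on part of the data and large on another part. By \eqref{e:CW}, such a polynomial cannot cut through a class. We replace the search by a semidefinite relaxation, and must prove that the relaxation also obeys a form of \eqref{e:CW}.

\subsection{Relaxations and moments}

Given polynomial constraints on some indeterminates, we write $P\preceq Q$ if $Q-P$ is a sum of squares plus constraints multiplied by sums of squares. For Boolean indeterminates, we also reduce modulo $b^2=b$. Such an identity is a \emph{derivation}. A \emph{pseudo-expectation} of degree $D$ is a linear functional $\pE$ on polynomials of degree at most $D$, with $\pE1=1$, that respects all derivations whose terms have degree at most $D$. For fixed $D$, either object can be found by a semidefinite program of polynomial size.

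We use two standard facts. A nonnegative quadratic form is a sum of squares. A polynomial that is nonnegative on $[0,\infty)$ has the form $\sigma_0(y)+y\sigma_1(y)$, with $\sigma_0,\sigma_1$ sums of squares, so we may substitute a sum of squares for $y$.

The next lemma is a vector form of known hypercontractivity certificates \cite{BBHKSZ,KOTZ}. The Appendix gives a proof.

\begin{lemma}\label{l:hyp}
Let $f(G)$ be a vector of polynomials of degree at most $s$, with indeterminate coefficients. For every integer $k\ge1$,
\[
\E|f|^{2k}\preceq(s+1)^{2k}(2k)^{sk}\,(\E|f|^2)^k .
\]
\end{lemma}

\subsection{The certificate}

For linear $f$, the certificates of \cite{KKK,RY} use a univariate polynomial $q$ with $q(0)=1$ and $\E q(f)^2$ small. For $f=g^3$, with $g$ standard normal, there is no such $q$ of any degree. The law of $g^3$ is not determined by its moments \cite{Berg}, and for such a law $\inf\{\E q(f)^2:q(0)=1\}$ is positive \cite{Akhiezer}. We avoid this obstruction by revealing $G$ in stages, and cutting off the tail at each stage.

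Let $f$ be a scalar polynomial of degree at most $s$ with indeterminate coefficients, and let $\nu=\E f(G)^2$. Write
\[
G=L^{-1/2}(G_1+\dots+G_L),
\]
with $G_j$ independent standard Gaussian vectors. Let $\bar f$ be the orthogonal projection of $f(G)$ onto the polynomials that are affine in each $G_j$, and set
\[
V_j=\E[\bar f^{\,2}\mid G_1,\dots,G_j],\qquad0\le j\le L .
\]
Each $V_j$ is a random nonnegative quadratic form in the coefficients of $f$.

\begin{proposition}\label{p:CW}
For all $s\ge1$ and $\epsilon>0$, there are constants $L,D,C_2$ and a polynomial $\Psi$, all independent of the dimension of $G$, with the following property. For $R=\Psi(V_1,\dots,V_L)$, every pseudo-expectation of degree $D$ for the constraint $\nu\le1$ satisfies
\[
\pE\,\E\big[\nu\,(1-f(G)^2R)^2\big]\le\epsilon,\qquad\pE\,\E R^2\le C_2 .
\]
\end{proposition}

The polynomial $1-f^2R$ equals one where $f$ vanishes, yet has a small second moment unless $\nu$ is small. Two devices in the proof are familiar from work on polynomial threshold functions: splitting a Gaussian to make a polynomial nearly multilinear \cite{KaneK}, and restricting it to a random circle \cite{KaneS}.

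\begin{proof}
All degrees below depend only on $s$ and $\epsilon$, and we take $D$ larger than all of them. Put $\cE=\pE\,\E$, and $\|P\|_k=(\cE P^k)^{1/k}$ for $k=2,4,8,\dots$. Since $\cE$ is nonnegative on squares, $\|\cdot\|_2$ is a seminorm, and Cauchy--Schwarz gives
\begin{equation}\label{e:holder}
\|P\|_k\le\|P\|_{2k},\qquad\|PQ\|_k\le\|P\|_{2k}\|Q\|_{2k}.
\end{equation}
Let $r\ge8(2s+1)$ be a power of two. Let $\delta\in(0,1)$ be chosen at the end, and $L=\lceil\delta^{-6}\rceil$. Constants denoted $C_s$ depend only on $s$.

\emph{Step 1: Splitting.} The Hermite component of degree $k$ of $f(G)$ is given by a symmetric tensor of order $k$. In the variables $(G_1,\dots,G_L)$, this tensor consists of $L^k$ blocks of equal norm. The projection keeps the blocks with $k$ distinct indices, which form a fraction at least $1-k^2/L$. Hence $\E(f-\bar f)^2\preceq s^2\nu/L$ and $V_0\preceq\nu$. By Lemma~\ref{l:hyp},
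\begin{equation}\label{e:close}
\|f-\bar f\|_8\le C_s\delta^3,\qquad\|f+\bar f\|_8\le C_s .
\end{equation}
Moreover, $V_j$ is the squared length of the vector of Hermite coefficients of $\bar f$ in $G_{j+1},\dots,G_L$. This vector is affine in $G_j$. Lemma~\ref{l:hyp} in degree one gives
\begin{equation}\label{e:chain}
\E[V_j^k\mid G_1,\dots,G_{j-1}]\preceq(8k)^k\,V_{j-1}^k .
\end{equation}

\emph{Step 2: A polynomial cutoff.} We claim that there is $B=B(s,\delta)$ such that, for every $J$, some polynomial $\chi$ in $V_1,\dots,V_L$, depending only on $s,\delta,J$, satisfies
\begin{equation}\label{e:cut}
\|1-\chi\|_2\le\delta,\qquad\cE[\chi^rV_L^k]\le2B^k\quad(0\le k\le J).
\end{equation}
It is essential that $B$ does not depend on $J$.

Put $\zeta=(\delta/L)^r/4$ and $B_0=1$. For $j=1,\dots,L$, put
\[
\kappa_j=\frac1{16eB_{j-1}},\qquad B_j=\frac2{\kappa_j}\log\frac2\zeta\ \ge1 ,
\]
and let $B=B_L$. Let $\varphi_j:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,B_j/2]$ and to $0$ beyond $B_j$. Then $(1-\varphi_j)^r\le\frac\zeta2e^{\kappa_jy}$ and $\varphi_j^ry^k\le B_j^k$.

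Starting from $J_L=J$, we choose polynomials $h_j$ and integers $J_{j-1}$ backwards. By the weighted Weierstrass theorem \cite{Lubinsky}, a polynomial $h_j$ can make $\sup_{y\ge0}|h_j-\varphi_j|\,e^{-\kappa_jy/(2r)}$ arbitrarily small. We can thus arrange that, for all $y\ge0$ and $0\le k\le J_j$,
\begin{equation}\label{e:h}
(1-h_j)^r<\zeta e^{\kappa_jy},\qquad h_j^r\,y^k<B_j^k+\frac{e^{\kappa_jy}}{4L}.
\end{equation}
These inequalities remain true when $e^{\kappa_jy}$ is replaced by its Taylor polynomial $T_j$ of a sufficiently large degree $J_{j-1}$. Indeed, for large degrees, the sets on which one of them fails are compact and decreasing, and their intersection is empty.

Let $\chi_0=1$ and $\chi_j=\chi_{j-1}h_j(V_j)$. We show by induction that
\[
\cE[\chi_j^rV_j^k]\le(1+j/L)\,B_j^k\qquad(0\le k\le J_j).
\]
For $j=0$, this follows from $V_0\preceq\nu\preceq1$. Suppose that it holds for $j-1$. Since $\chi_{j-1}^r$ is a square that depends only on $G_1,\dots,G_{j-1}$, \eqref{e:chain} and $k^k\le e^kk!$ give
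\[
\cE[\chi_{j-1}^rT_j(V_j)]\le2\sum_{k\ge0}(8e\kappa_jB_{j-1})^k=4 .
\]
Substitute $y=V_j$ in the polynomial versions of \eqref{e:h}, multiply by $\chi_{j-1}^r$, and apply $\cE$. The second inequality completes the induction. The first gives $\|\chi_{j-1}-\chi_j\|_r\le\delta/L$. Summing the $\|\cdot\|_2$ norms, we obtain \eqref{e:cut} for $\chi=\chi_L$.

\emph{Step 3: A bump at zero.} Choose an integer $M\ge2B/\delta^2$, and define the polynomials
\[
q(y)=\Big(1-\frac y{M\delta^2}\Big)^M,\qquad g(y)=\frac{1-q(y)}y .
\]
On $[0,2B]$, we have $0\le q\le1$, $yq^2\le\delta^2$ and $0\le g\le\delta^{-2}$.

A polynomial $P$ that is at most $c>0$ on $[0,2B]$ satisfies $P\le c+C_P(y/2B)^J$ on $[0,\infty)$, for all $J\ge\deg P$, with $C_P$ independent of $J$. By \eqref{e:cut}, $\cE[\chi^rP(V_L)]\le3c$ once $J$ is large. Fix $J$ so that this applies to $q^r$, $(yq^2)^{r/2}$ and $g^r$. With
\[
u=\chi\,q(V_L),\qquad R=\chi\,g(V_L),
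\]
and recalling that $V_L=\bar f^{\,2}$, we get
\begin{equation}\label{e:u}
\|u\|_r\le2,\qquad\|u\bar f\|_r\le2\delta,\qquad\|R\|_r\le2\delta^{-2}.
\end{equation}
This proves the bound on $R$. Since $f^4\preceq8\bar f^{\,4}+8(f-\bar f)^4$, it also gives, with \eqref{e:holder} and \eqref{e:close},
\begin{equation}\label{e:uf}
\|uf\|_4\le C_s\delta .
\end{equation}
Now
\[
1-f^2R=u+(1-\chi)+R\,(\bar f-f)(\bar f+f).
\]
By \eqref{e:holder}--\eqref{e:u}, the last two terms have $\|\cdot\|_2$ norm at most $C_s\delta$. As $\nu\preceq1$,
\begin{equation}\label{e:reduce}
\cE[\nu(1-f^2R)^2]\le2\,\cE[\nu u^2]+C_s\delta^2 .
\end{equation}

\emph{Step 4: Rotation.} Let $\mathbf G=(G_1,\dots,G_L)$, let $\mathbf G'$ be an independent copy, and extend $\cE$ to it. Let $f_\theta,u_\theta$ be the values of $f,u$ at the standard Gaussian vector $\mathbf G\cos\theta+\mathbf G'\sin\theta$. Let $F$ and $U$ be the averages of $f_\theta^2$ and $u_\theta^2$ over the circle. Both are sums of squares, with $\cE F\le1$ and $\|F\|_2\le C_s$.

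The quantity $\cE[FU^{2s+1}]$ is the average of $\cE[F\prod_iu_{\theta_i}^2]$ over $2s+1$ independent uniform angles. By \eqref{e:holder} and \eqref{e:u}, any product of at most $2s+1$ factors $u_{\theta_i}^2$ has $\|\cdot\|_2$ norm at most $C_s$. Thus the tuples in which two angles are within $\beta$ of each other contribute at most $C_s\beta$.

For the other tuples, we use that $f_\theta$ is a trigonometric polynomial of degree at most $s$. Lagrange interpolation gives the inequality of quadratic forms
\[
F\preceq C_s\beta^{-4s}\textstyle\sum_if_{\theta_i}^2 .
\]
Pair each $f_{\theta_i}^2$ with $u_{\theta_i}^2$, and apply Cauchy--Schwarz and \eqref{e:uf}. Altogether,
\[
\cE[FU^{2s+1}]\le C_s(\beta+\beta^{-4s}\delta^2).
\]
For $\lambda>0$, we have $U\preceq\lambda+\lambda^{-2s}U^{2s+1}$. Therefore
\begin{equation}\label{e:FU}
\cE[FU]\le\lambda+C_s\lambda^{-2s}(\beta+\beta^{-4s}\delta^2).
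\end{equation}

Finally, $\theta\mapsto\cE[u_0^2f_\theta^2]$ is a nonnegative trigonometric polynomial of degree at most $2s$. By rotation invariance, its mean is $\cE[FU]$, and this mean bounds each of its $4s+1$ Fourier coefficients. At $\theta=\pi/2$, the two factors depend on independent vectors, and the value is $\cE[\nu u^2]$. Hence
\[
\cE[\nu u^2]\le(4s+1)\,\cE[FU].
\]
Choose $\lambda$, then $\beta$, then $\delta$ small enough. By \eqref{e:FU}, the right side of \eqref{e:reduce} is then at most $\epsilon$.
\end{proof}

\section{A divisive algorithm and its properties}\label{s:alg}

We now prove Proposition~\ref{p:main}. The algorithm splits the sample into cells for as long as a relaxation is feasible, and then fits one quadratic form to each cell. The Boolean constraints and the reweighting are in the spirit of \cite{KSS,KKK,BKRTV}.

\subsection{Constants and sample properties}

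Let $s=t^2$. By \eqref{e:CW}, there is $c=c(t)\in(0,1)$ such that every nonnegative $P\in\cP_{2t}$ is at least $c\,\E_kP$ with probability at least $0.9$ on class $k$. Let $C_1=1+(s+1)^44^{2s}$, and
\[
\xi=\frac\alpha{64C_1},\qquad A=\frac2\xi,\qquad\eta=\frac{\alpha\xi}4 .
\]
Choose $H$ with $\max(H^{-1},2C_0sH^{-1/(2s)})\le\eta$, and put
\[
\tau_2=\frac{c^2\alpha^2}8,\qquad\tau_1=\tau_2H^{-2\lceil1/\eta\rceil},\qquad\epsilon=\frac{\alpha\tau_1}{800A}.
\]
Take $L,D,C_2,\Psi$ from Proposition~\ref{p:CW} for $s$ and $\epsilon$, and define $\rho>0$ by $2\rho^2(C_2+1)=\epsilon$. All these constants depend only on $t$ and $\alpha$.

Let $I_k$ index the points drawn from class $k$, and let $\hat\E_k$ average over these points \emph{before} corruption. For the analysis only, split the latent vector of each point $i\in I_k$ into $L$ parts, and let $R_i(p)$ be the corresponding value of $R$ for $f=p\circ\Phi_k$. If $n\ge(2d)^C$, the following hold for all $k$ with probability at least $0.99$.
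\begin{itemize}
\item[(a)] $|I_k|\ge0.9\alpha n$. For every $P\in\cP_{2t}$ and every interval, the frequency in $I_k$ with which $P$ lies in the interval is within $\eta$ of its probability.
\item[(b)] $N_k/2\preceq\hat\E_kp^2\preceq2N_k$ and $\hat\E_kp^4\preceq C_1N_k^2$.
\item[(c)] Every pseudo-expectation of degree $D$ for the constraint $N_k(p)\le1$ satisfies $\pE\hat\E_k[N_k(1-p^2R)^2]\le2\epsilon$ and $\pE\hat\E_kR^2\le C_2+1$.
\end{itemize}

Property (a) is uniform convergence for a class of VC dimension $O(\dim\cP_{2t})$. For (b) and (c), let $v$ be the coordinates of $p\circ\Phi_k$ in an orthonormal basis of $\cP_t\circ\Phi_k$, so that $N_k=|v|^2$. There are at most $(2d)^t$ coordinates, whatever the latent dimension. Each empirical average above is an average of independent polynomials in $v$ of bounded degree. Their coefficients have variance at most $(2d)^{O(1)}$, by Lemma~\ref{l:hyp}. By Chebyshev's inequality, the sum of the absolute errors in all coefficients is below any prescribed constant when $C$ is large. A monomial $v^I$ of degree $2j\in\{2,4\}$ satisfies $\pm v^I\preceq|v|^{2j}$. Under $|v|^2\le1$, every monomial has pseudo-expectation in $[-1,1]$. So (b) follows from Lemma~\ref{l:hyp}, and (c) from Proposition~\ref{p:CW}.

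From now on, $x_i$ denotes an observed point. The algorithm keeps a partition of the indices into cells of size at least $\alpha n/2$, starting from a single cell. The analysis keeps a set $O$ of indices such that
\begin{quote}
\emph{$O$ contains the corrupted indices, $|O|\le\xi n$, and each $I_k\setminus O$ lies within one cell.}
\end{quote}
Initially, $O$ is the set of corrupted indices. For a cell $S$, let $T(S)=\{k:I_k\setminus O\subset S\}$. These sets are nonempty and partition the classes, so there are at most $K$ cells. By (a), Markov's inequality and the choice of $c$, for every nonnegative $P\in\cP_{2t}$, each of the conditions
\begin{equation}\label{e:count}
P(x_i)\le10\,\E_kP,\qquad P(x_i)\ge c\,\E_kP
\end{equation}
holds for at least $0.7\alpha n$ indices $i\in I_k\setminus O$.

\subsection{Fixing the scale}

For a cell $S$, take as indeterminates $p\in\cP_t$ and Boolean $b_i$, $i\in S$, with the constraints
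\begin{equation}\label{e:scale}
b_i\big(A-p(x_i)^2\big)\ge0,\qquad\textstyle\sum_{i\in S}(1-b_i)\le2\xi n .
\end{equation}

\begin{lemma}\label{l:scale}
Every $p$ with $\max_{k\in T(S)}N_k(p)\le1$ extends to a solution of \eqref{e:scale}. Conversely, \eqref{e:scale} derives $N_k\preceq4A$ in degree at most $8$, for each $k\in T(S)$.
\end{lemma}

\begin{proof}
For such a $p$, (b) gives $\sum_{i\in S\setminus O}p(x_i)^2\le2n$. At most $\xi n$ of these terms exceed $A$. Set $b_i=0$ for them and on $O$, and $b_i=1$ elsewhere.

For the converse, write $N=N_k$, and read $b_i$ as $0$ for $i\in I_k\cap O$. Then $\hat\E_k(1-b)\preceq4\xi/\alpha$. By (b),
\begin{align*}
N^2/2&\preceq AN+\hat\E_k[(1-b)Np^2]\\
&\preceq AN+\frac{\hat\E_kp^4}{8C_1}+2C_1N^2\,\hat\E_k(1-b)\\
&\preceq AN+N^2/4 .
\end{align*}
Thus $N^2\preceq4AN$, and $4A(4A-N)=(4A-N)^2+4AN-N^2\succeq0$.
\end{proof}

\subsection{Splitting a cell}

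Add to \eqref{e:scale} Boolean indeterminates $a_i,a_i'$, $i\in S$, with
\begin{equation}\label{e:split}
\begin{aligned}
a_i\big(\rho-p(x_i)^2\big)&\ge0,&\textstyle\sum_ia_i&\ge\alpha n/2,\\
a_i'\big(p(x_i)^2-c\big)&\ge0,&\textstyle\sum_ia'_i&\ge\alpha n/2 .
\end{aligned}
\end{equation}
Call $S$ \emph{active} if \eqref{e:scale} and \eqref{e:split} admit a pseudo-expectation of degree $D+16$.

\begin{lemma}\label{l:split}
If $S$ is not active, then $N_j\le(10/\rho)N_k$ for all $j,k\in T(S)$. If $S$ is active, then for some $i\in S$ with $\pE a_i>0$, the nonnegative polynomial
\[
P(x)=\pE[a_i\,p(x)^2]\,/\,\pE a_i
\]
is at most $\tau_1$ on at least $\alpha n/2$ points of $S$, and at least $\tau_2$ on at least $\alpha n/2$ points of $S$.
\end{lemma}

\begin{proof}
Suppose that $N_j(p)>(10/\rho)N_k(p)$. Rescale $p$ so that the largest form in $T(S)$ equals $1$ at $p$. Then $N_k(p)\le\rho/10$. By Lemma~\ref{l:scale} and \eqref{e:count}, all constraints have a real solution, so $S$ is active.

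Now let $S$ be active, and put $p'=p/\sqrt{4A}$. By Lemma~\ref{l:scale}, (c) applies to $p'$ for each $k\in T(S)$. The constraints give $a_ip'(x_i)^4\preceq\rho^2$. So, for $i\in I_k\setminus O$,
\[
a_i\preceq2\big(1-p'(x_i)^2R_i(p')\big)^2+2\rho^2R_i(p')^2 .
\]
Multiply by $N_k(p)=4AN_k(p')$, sum, and use (c) and the choice of $\rho$:
\[
\sum_{k\in T(S)}\ \sum_{i\in I_k\setminus O}\pE[a_iN_k(p)]\le20A\epsilon n .
\]
The numbers $\pE a_i$, over the same indices, sum to at least $\alpha n/4$. Hence there are $k\in T(S)$ and $i\in I_k\setminus O$ with $\pE a_i>0$ and
\[
\E_kP=\pE[a_iN_k]/\pE a_i\le80A\epsilon/\alpha=\tau_1/10 .
\]
On the other hand,
\[
\frac{c\alpha n}4\preceq\sum_{l\in S\setminus O}a'_l\,p(x_l)^2\preceq2n\sum_{j\in T(S)}N_j .
\]
Multiply by $a_i=a_i^2$ and use $K\le1/\alpha$. Some $j\in T(S)$ has $\E_jP\ge c\alpha^2/8=\tau_2/c$. Applying \eqref{e:count} to classes $k$ and $j$ completes the proof.
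\end{proof}

While some cell $S$ is active, the algorithm tries all $i$ to find a polynomial $P$ as in Lemma~\ref{l:split}. The interval $(\tau_1,\tau_2)$ contains $\lceil1/\eta\rceil$ disjoint intervals of the form $(\tau/H,\tau H)$. One of them contains $P(x_l)$ for at most $\eta n$ of the $n$ observed points. The algorithm picks it and splits $S$ according to whether $P\le\tau$. Both new cells have at least $\alpha n/2$ points.

Such a split leaves every class almost intact. If $\E_kP\le\tau$, then $P\ge\tau H$ has probability at most $\eta$ on class $k$, by Markov's inequality. If $\E_kP>\tau$, then $P\le\tau/H$ has probability at most $\eta$, by \eqref{e:CW} in degree $2s$. By (a), at most $2\eta n$ uncorrupted points fall in the unlikely event of their class. Add these points to $O$, together with those in the chosen interval. Each $I_k\setminus O$ again lies within one cell.

After $j\le K$ splits, $|O|\le(3j+1)\eta n\le\xi n$, so the invariant holds. A $K$-th split would create $K+1$ cells, which is impossible. The process therefore stops with $K'\le K$ cells, none of them active.

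\subsection{Fitting the quadratic forms}

For each final cell $S$, the algorithm finds weights $\omega_i\in[0,1]$, with $\sum_{i\in S}(1-\omega_i)\le\xi n$, such that \eqref{e:scale} derives in degree $8$
\[
\hat N_S(p):=\frac1n\sum_{i\in S}\omega_i\,p(x_i)^2\preceq8A .
\]
This is a semidefinite program in the weights and the derivation. It is feasible: take $\omega$ to be the indicator of $S\setminus O$, and use (b) and Lemma~\ref{l:scale}.

Let $k\in T(S)$. Evaluate the derivation at the real solutions given by Lemma~\ref{l:scale}. By homogeneity and Lemma~\ref{l:split},
\[
\hat N_S(p)\le8A\max_{j\in T(S)}N_j(p)\le\frac{80A}\rho\,N_k(p).
\]
By \eqref{e:count}, the points of $S$ with $p(x_i)^2\ge cN_k(p)$ have total weight at least $0.7\alpha n-\xi n\ge\alpha n/2$. Therefore $\hat N_S\ge(c\alpha/2)N_k$. This is \eqref{e:main}, with $\sigma(k)$ the cell that contains $I_k\setminus O$. The algorithm solves $O(K)$ semidefinite programs of size $n^{O(D)}$, which completes the proof of Proposition~\ref{p:main}. \hfill$\square$

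\section{Examples}

\subsection{Classes that K-means cannot separate}

Take two equally likely classes
\[
X=(g_1,\,g_2,\,g_3,\,\pm g_1g_2g_3+\lambda g_4,\,g_5,\dots,g_d),
\]
with independent standard normal $g_i$, and apply an unknown invertible linear map. The two classes have the same moments up to order three, so no condition on means and covariances separates them. Both are symmetric about the origin. Hence one side of any hyperplane holds at most half of each class, and K-means misclassifies at least a quarter of the population. However, the polynomial $x_4-x_1x_2x_3$ shows that the mixture is $(2/\lambda)$-separated with $t=3$. Proposition~\ref{p:cluster} gives an error that tends to zero with the noise level $\lambda$, uniformly in $d$.

More generally, suppose that the Zariski closures of the supports of the classes are distinct, and are defined by equations of degree at most $t$. For any two of them, some equation of one fails on the other. So $\Delta=\infty$, and the classification is exact, whatever the dimensions and intersections of the supports.

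\subsection{What cannot be removed}

Disjoint supports are not enough for clustering. The variables $\pm(g_1^2+g_2^2)/2$ are the two halves of a Laplace law, which is also the law of $g_3g_4+g_5g_6$. A pair of independent Laplace variables is therefore a mixture \eqref{e:model} with $t=2$ in two unrelated ways, according to the sign of either coordinate. Also, the exponent of $d$ is expected to grow with $K$. For statistical query algorithms, this is proved already for well-separated Gaussians \cite{DKS}.

\section{Conclusion}

We showed that mixtures of polynomial generators can be clustered in polynomial time whenever low-degree polynomials separate them, without estimating any generator. For these mixtures, the Lipschitz-constrained MI tracks the information about the true labels, and its global maximum can be approximated efficiently.

The results have clear limits. The exponent and the constants depend on $t$ and $\alpha$, and our proof gives no practical bound on them. The algorithm uses semidefinite programming, and we prove nothing about gradient training. It would be interesting to know whether Proposition~\ref{p:CW} holds for every log-concave latent law, as \eqref{e:CW} does, and what replaces it for piecewise linear generators, for which \eqref{e:CW} fails.

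\appendices
\section{}

This appendix proves Lemma~\ref{l:hyp}. The case $k=1$ is trivial, so let $k\ge2$. For sums of squares $a$ and $b$,
\begin{equation}\label{e:young}
k\,ab^{k-1}\preceq a^k+(k-1)b^k,
\end{equation}
because the difference equals $(a-b)^2\sum_{i=0}^{k-2}(i+1)a^{k-2-i}b^i$.

Suppose first that all entries of $f$ have pure Hermite degree $j$. We show by induction on $j$ that $\E|f|^{2k}\preceq(2k)^{jk}(\E|f|^2)^k$. For $j=0$, this is an equality. For $j\ge1$, each entry is an eigenfunction of the Ornstein--Uhlenbeck operator. Integration by parts and Lagrange's identity give
\begin{align*}
j\,\E|f|^{2k}&=\E|f|^{2k-2}|\nabla f|^2\\
&\quad+(2k-2)\,\E|f|^{2k-4}\big|\textstyle\sum_af_a\nabla f_a\big|^2\\
&\preceq2k\,\E|f|^{2k-2}|\nabla f|^2 .
\end{align*}
Apply \eqref{e:young} with $a=(2k/j)|\nabla f|^2$ and $b=|f|^2$. It yields $\E|f|^{2k}\preceq(2k/j)^k\,\E|\nabla f|^{2k}$. The entries of $\nabla f$ have pure degree $j-1$, and $\E|\nabla f|^2=j\,\E|f|^2$. This completes the induction.

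In general, write $f=\sum_{j=0}^sf^{(j)}$ by Hermite degree, and let $b$ be the average of the $|f^{(j)}|^2$. Then $|f|^2\preceq(s+1)^2b$. Averaging \eqref{e:young} over $a=|f^{(j)}|^2$ gives $b^k\preceq\sum_j|f^{(j)}|^{2k}$. Finally, $\sum_j(\E|f^{(j)}|^2)^k\preceq(\E|f|^2)^k$, and the lemma follows.

\end{document}
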